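\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathcal R}}
\newcommand{\R}{{\mathbb R}}

\begin{document}
\title{Invariants of single-input linear systems with analytic matrices: a short proof of the realizability theorem and a corrected linearizability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
K.~V.~Sklyar and S.~Yu.~Ignatovich determined which meromorphic functions are the invariants of a controllable single-input linear system with analytic matrices, and deduced a linearizability criterion for non-autonomous affine systems. We give a short proof of their realizability theorem. Near a pole of the invariants, the required system is given by one explicit formula, so that no series has to be constructed or estimated. We also treat linearizability directly, for single-input affine systems of class $C^1$. The conditions originally stated are necessary, but two examples show that they are not always sufficient. We prove the criterion with two further necessary conditions, which can be omitted for $C^\infty$ systems in a simply connected domain.
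\end{abstract}

\section{Introduction}

The question of when a change of variables makes a control system linear goes back to A.~Krener \cite{Krener} and V.~I.~Korobov \cite{Korobov}; see \cite{JR} for smooth systems and \cite{SSI} for systems of class $C^1$. Its non-autonomous version concerns a system
\begin{equation}\label{af}
\dot x=a(t,x)+b(t,x)u, \quad t\in I=[\alpha,\beta], \ \ x\in Q\subset\R^n, \ \ u\in\R,
\end{equation}
which is to be mapped to a linear system with analytic matrices. The case of a given target system was studied in \cite{K,K1}. In \cite{SI}, K.~V.~Sklyar and S.~Yu.~Ignatovich left the target free. This required a description of all functions that occur as invariants of linear systems. Their realizability theorem \cite[Theorem~3]{SI} rests on a criterion for a differential equation of order $n$ with meromorphic coefficients to have $n$ independent analytic solutions \cite[Theorem~2]{SI}.

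The proof in \cite{SI} bounds the poles by induction on $n$, constructs formal solutions by the method of Frobenius \cite{Frobenius}, and proves their convergence by a majorant. One may instead appeal to the convergence of formal solutions at a regular singular point \cite[Ch.~4]{CL}. This moves the work into a theorem whose usual proofs again use majorants or norm estimates \cite{CL,HSW,FH}.

We reverse the order of the argument: the control system is found first, and the solutions are read off from it. The conditions of \cite{SI} provide a vector $q$ of polynomials which satisfies the equation $Ly=0$ approximately. If $w$ is the last row of the inverse Wronskian matrix of $q$, then
\begin{displaymath}
\dot x=(Lq)\,w\,x+q\,u
\end{displaymath}
has the prescribed invariants \emph{exactly}, and it is analytic because the zero of $Lq$ cancels the pole of $w$. One Vandermonde determinant gives both this cancellation and the necessary bounds on the poles. No theorem about singular points is used.

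The ingredients have their own history. The Vandermonde computation is the one by which A.~Bostan and P.~Dumas \cite{BD} show that independent power series have a nonzero Wronskian. Varying the constants in approximate solutions is a familiar device of asymptotic integration. Poles at which all solutions are analytic are known as apparent singularities. They can be removed by raising the order of the equation \cite{ABH,CKLZ} or by a gauge transformation, for which M.~Barkatou and S.~Maddah give an algorithm \cite{BM}. The last approach is the closest to ours. What we add is that the Wronskian matrix of $q$ is such a transformation in closed form, and that the rank condition of \cite{SI} supplies just the accuracy it needs.

Theorems~2 and~3 of \cite{SI} are proved below as stated there, and so is the necessity part of the linearizability criterion \cite[Theorem~4]{SI}. \emph{The sufficiency part of that criterion is false as printed}; the system $\dot x=|t|^3u$ is a counterexample. The defect comes from the mappability theorem quoted in \cite[Theorem~1]{SI}, which we do not use. We prove the criterion with one additional smoothness condition and one condition on integrals over loops. Both are necessary, so the result still covers all systems and domains considered in \cite{SI}. It also requires only $a\in C^1$ instead of $a\in C^2$.

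Section~\ref{back} contains the definitions. The local problem is solved in Section~\ref{main}. The realizability and linearizability theorems are proved in Section~\ref{next}.

\section{Background and formulation of the problem}\label{back}

A real function is called analytic (meromorphic) on $I$ if it is so on some open interval containing $I$. We use the existence theorem for linear equations \emph{without} singularities: if a matrix $A(t)$ is analytic on an interval, then $\dot\Phi=A\Phi$ has a solution $\Phi$ which is analytic and invertible on that interval.

For a system with analytic matrices
\begin{equation}\label{lin}
\dot x=A(t)x+b(t)u,
\end{equation}
put $\Delta^k=(\frac{d}{dt}-A)^kb$ and $K=(\Delta^0,\ldots,\Delta^{n-1})$. As in \cite{SI}, all linear systems are assumed controllable, that is, $\det K\not\equiv0$. The \emph{invariants} of \eqref{lin} are the meromorphic functions $\gamma_1,\ldots,\gamma_n$ determined by
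\begin{displaymath}
\Delta^n=\sum_{s=1}^n\gamma_s\Delta^{s-1}.
\end{displaymath}

\textbf{Realizability Problem} \cite{SI}. \emph{Which meromorphic vector functions $\gamma=(\gamma_1,\ldots,\gamma_n)^\top$ on $I$ arise in this way from a system \eqref{lin} analytic on $I$?}

For a given $\gamma$ and a vector function $g$ with $n$ components, we write
\begin{displaymath}
Ly=y^{(n)}-\sum_{s=1}^n\gamma_sy^{(s-1)}, \qquad W_g=(g,g^{(1)},\ldots,g^{(n-1)}).
\end{displaymath}
The operator $L$ acts on vectors componentwise. On an interval free of poles, the solutions of $Ly=0$ are analytic and form a space of dimension $n$, and the Wronskian of a basis has no zeros.

The substitution $z=\Phi^{-1}x$ brings \eqref{lin} to the driftless form $\dot z=g(t)u$ used in \cite{K,SI}. Since $\frac{d}{dt}(\Phi^{-1}v)=\Phi^{-1}(\dot v-Av)$, we have
\begin{equation}\label{drift}
g=\Phi^{-1}b, \qquad g^{(k)}=\Phi^{-1}\Delta^k, \quad k\ge0.
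\end{equation}
So if \eqref{lin} has the invariants $\gamma$, then $Lg=0$ and $\det W_g\not\equiv0$. Conversely, if the components of $g$ are independent analytic solutions of $Ly=0$, then $\dot z=gu$ has the invariants $\gamma$. Thus \emph{$\gamma$ is realizable on an interval if and only if $Ly=0$ has $n$ linearly independent analytic solutions there}.

Now consider the system \eqref{af}, where $Q$ is a domain and $a,b\in C^1(I\times Q)$. The counterparts of $\frac{d}{dt}-A$ and $K$ are
\begin{displaymath}
\RR\varphi=\varphi_t+\varphi_xa-a_x\varphi, \qquad R=(b,\RR b,\ldots,\RR^{n-1}b).
\end{displaymath}
Note that $\RR\varphi$ is the Lie bracket $[\partial_t+a,\varphi]$ of vector fields on $I\times Q$.

\begin{dfn}[\cite{K,SI}]
The system \eqref{af} is \emph{locally analytically linearizable in $Q$ on $I$} if some map $z=F(t,x)$ of class $C^2(I\times Q)$, with $\det F_x\neq0$ everywhere, takes it to a system \eqref{lin} whose matrices are analytic on $I$.
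\end{dfn}

\section{Analytic solutions of linear differential equations}\label{main}

In this section $\gamma$ is meromorphic near a point, which we take to be $t=0$. The \emph{order} of a nonzero analytic function is the least exponent in its Taylor series. By Gaussian elimination, every finite-dimensional space of analytic functions has a basis whose elements have distinct orders. We write $k^{\underline{j}}=k(k-1)\cdots(k-j+1)$ and $k^{\underline{0}}=1$.

\begin{lem}\label{lem}
Let the components of $q=(q_1,\ldots,q_n)^\top$ be analytic at $0$ and have distinct orders $k_1,\ldots,k_n$. Then $\det W_q\not\equiv0$ and
\begin{displaymath}
(W_q^{-1})_{si}=O(t^{s-1-k_i}), \quad s,i=1,\ldots,n.
\end{displaymath}
\end{lem}

\emph{Proof.} Let $q_i=c_it^{k_i}+\cdots$, $c_i\neq0$. The functions $H_{is}=t^{s-1-k_i}q_i^{(s-1)}$ are analytic, and $H_{is}(0)=c_ik_i^{\underline{s-1}}$. Column operations reduce $(k_i^{\underline{s-1}})$ to the Vandermonde matrix $(k_i^{s-1})$. Hence $H(0)$ is invertible, and $(W_q^{-1})_{si}=t^{s-1-k_i}(H^{-1})_{si}$ with $H^{-1}$ analytic. \qed

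\medskip
Let us state the conditions of \cite{SI}. The first one is the classical condition of Fuchs.

\smallskip
(i) \emph{The Laurent series of $\gamma_s$ has the form $\sum_{j\ge s-1-n}\gamma_{s,j}t^j$, $s=1,\ldots,n$.}
\smallskip

If it holds, then $Lt^j=\sum_{k\ge j}V_{k,j}t^{k-n}$ for $j\ge0$, where
\begin{displaymath}
V_{k,j}=\delta_{kj}\,j^{\underline{n}}-\sum_{s=1}^nj^{\underline{n-s}}\,\gamma_{n-s+1,\,k-j-s}
\end{displaymath}
and $\delta_{kj}$ is the Kronecker symbol; we put $V_{k,j}=0$ for $k<j$. Likewise, for an analytic function $y$,
\begin{equation}\label{lead}
y=ct^j+O(t^{j+1}) \quad\Longrightarrow\quad Ly=cV_{j,j}t^{j-n}+O(t^{j+1-n}).
\end{equation}
The \emph{indicial polynomial} $k\mapsto V_{k,k}$ is monic of degree $n$. The remaining conditions are as follows.

\smallskip
(ii) \emph{The roots of the indicial polynomial are integers $0\le k_1<\cdots<k_n$.}

\smallskip
(iii) \emph{The matrix $V=(V_{k,j})$, where $k_1<k\le k_n$ and $k_1\le j<k_n$, has rank $k_n-k_1-n+1$.} (For $n=1$ the matrix is empty and the condition holds.)
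\smallskip

To interpret (iii), assume (i) and (ii) and consider the space of approximate solutions
\begin{displaymath}
E=\{\,y\in\R[t]:\ \deg y\le k_n, \ \ Ly=O(t^{k_n+1-n})\,\}.
\end{displaymath}
By \eqref{lead}, the order of a nonzero element of $E$ is one of $k_1,\ldots,k_n$. Hence $\dim E\le n$, and $E$ consists of the polynomials $\sum_{j=k_1}^{k_n}y_jt^j$ such that $\sum_jV_{k,j}y_j=0$ for $k_1\le k\le k_n$. The matrix of these equations is $V$ bordered by a zero first row and a zero last column. Therefore $\dim E=k_n-k_1+1-{\rm rank}\,V$, and \emph{condition} (iii) \emph{says that $\dim E=n$}.

\begin{thm}[{\cite[Lemma~1 and Theorem~2]{SI}}]\label{T1}
The equation $Ly=0$ has $n$ linearly independent solutions analytic near $0$ if and only if conditions {\rm(i)--(iii)} hold. In this case the Taylor coefficients $y_{k_1},\ldots,y_{k_n}$ of a solution may be prescribed freely, and the others are then determined by the relations $\sum_{j\le k}V_{k,j}y_j=0$.
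\end{thm}

\emph{Proof. Necessity.} Choose analytic solutions $q_1,\ldots,q_n$ of orders $k_1<\cdots<k_n$. Then $\gamma=W_q^{-1}q^{(n)}$ and $q_i^{(n)}=O(t^{k_i-n})$, so Lemma~\ref{lem} gives (i). By \eqref{lead}, each $k_i$ is an indicial root, which gives (ii). Deleting the terms of degree greater than $k_n$ from $q_i$ changes $Lq_i$ by $O(t^{k_n+1-n})$. This produces $n$ independent elements of $E$ and gives (iii).

\emph{Sufficiency.} Choose a basis $q_1,\ldots,q_n$ of $E$ with orders $k_1,\ldots,k_n$. Let $w$ be the last row of $W_q^{-1}$, and put
\begin{equation}\label{key}
A=(Lq)\,w, \qquad b=q.
\end{equation}
The column $Lq$ is $O(t^{k_n+1-n})$ by the definition of $E$, and the row $w$ is $O(t^{n-1-k_n})$ by Lemma~\ref{lem}. So the meromorphic matrix $A$ has no pole at $0$.

Since $wW_q=(0,\ldots,0,1)$, we have $Aq^{(k)}=0$ for $k<n-1$ and $Aq^{(n-1)}=Lq$. Consequently,
\begin{displaymath}
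\Delta^k=q^{(k)} \ \ \mbox{for} \ k<n, \qquad \Delta^n=q^{(n)}-Lq=\sum_{s=1}^n\gamma_s\Delta^{s-1}.
\end{displaymath}
Thus \eqref{key} defines a controllable analytic system near $0$ with the invariants $\gamma$. By \eqref{drift}, the components of $\Phi^{-1}q$ are $n$ independent analytic solutions of $Ly=0$.

Finally, by \eqref{lead}, the order of a nonzero analytic solution is one of the $k_i$. So the linear map $y\mapsto(y_{k_1},\ldots,y_{k_n})$ is injective on the space of analytic solutions, and hence bijective. The stated relations express $Ly=0$, and $V_{k,k}\neq0$ for all other $k$. \qed

\begin{ex}\rm
Take $n=2$, $\gamma_1=1-\frac1t$, $\gamma_2=\frac1t$, as in \cite[Example~1]{SI}. The indicial roots are $0$ and $2$, and we may choose $q=(1+t,\,t^2)^\top$. Then $Lq=t\,(-1,\,1-t)^\top$ and $w=\frac{1}{t(2+t)}(-t^2,\,1+t)$. The factor $t$ cancels, and \eqref{key} gives the following realization for $t>-2$:
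\begin{displaymath}
\dot x=\frac{1}{2+t}\begin{pmatrix}t^2&-1-t\\ t^3-t^2&1-t^2\end{pmatrix}x+\begin{pmatrix}1+t\\ t^2\end{pmatrix}u.
\end{displaymath}
\end{ex}

\section{Conditions for realizability and local analytic linearizability}\label{next}

Conditions (i)--(iii) at a point $t_0$ are understood with expansions in powers of $t-t_0$. If $t_0$ is not a pole of $\gamma$, the indicial roots are $0,\ldots,n-1$.

\begin{thm}[On realizability, {\cite[Theorem~3]{SI}}]\label{T2}
Functions $\gamma_1,\ldots,\gamma_n$ meromorphic on $I$ are the invariants of a system \eqref{lin} analytic on $I$ if and only if conditions {\rm(i)--(iii)} hold at every pole of $\gamma$ in $I$.
\end{thm}

\emph{Proof.} Necessity is contained in Theorem~\ref{T1}. Conversely, each point of $I$, whether a pole or not, lies in an open interval carrying $n$ independent analytic solutions of $Ly=0$. If two such intervals overlap, their bases differ by a constant invertible matrix on a pole-free part of the overlap, and by analyticity on all of it. So the first basis extends to the union. Finitely many such intervals cover $I$, which gives a basis on $I$. \qed

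\medskip
We turn to nonlinear systems. Conditions (a) and (b) below are those of \cite[Theorem~4]{SI}, while (c) and (d) are the added ones.

\begin{thm}[On local analytic linearizability]\label{T3}
Let $Q$ be a domain and $a,b\in C^1(I\times Q)$. The system \eqref{af} is locally analytically linearizable in $Q$ on $I$ if and only if there is a finite set $S\subset I$ for which the following conditions hold:

{\rm(a)} $\RR^kb$ exists and belongs to $C^1(I\times Q)$ for $k\le n$, and $[\RR^jb,\RR^kb]=0$ for $0\le j,k\le n-1$;

{\rm(b)} for $t\notin S$ and $x\in Q$, the matrix $R$ is invertible and $R^{-1}\RR^nb=\gamma(t)$, where $\gamma$ is meromorphic on $I$ and satisfies {\rm(i)--(iii)} at its poles;

{\rm(c)} $\RR^kb$ exists and belongs to $C^1(I\times Q)$ for $k\le m$, where $m$ is the largest indicial root at the poles of $\gamma$ (there is no condition if $\gamma$ has no poles);

{\rm(d)} for some $\tau\in I\setminus S$, the form $R^{-1}(\tau,x)\,dx$ has zero integral over every loop in $Q$.

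If $Q$ is simply connected, condition {\rm(d)} may be omitted.
\end{thm}

The proof is the classical argument with a commuting frame (cf.\ \cite{Krener}), supplemented by a passage through the times in $S$. The relation $F_x=W_gR^{-1}$ behind it appears in \cite[Remark~3]{SI2}.

\medskip
\emph{Proof.} Let $\RR$ act on matrices column by column. For a matrix $M(t,x)$ and a vector $h(t)$ of class $C^1$ we have $\RR(Mh)=(\RR M)h+M\dot h$. Hence, if $\RR M=0$ and $b=Mg$ with $g(t)$ analytic, then
\begin{equation}\label{Mg}
\RR^kb=Mg^{(k)}, \quad k\ge0.
\end{equation}

\emph{Necessity.} By \eqref{drift} we may assume that the target is $\dot z=g(t)u$, so that $F_t+F_xa=0$ and $F_xb=g$. Put $M=F_x^{-1}\in C^1$. The field $\partial_t+a$ and the columns of $M$ are the coordinate fields of the local $C^2$ coordinates $(t,z)$, so they commute. In particular $\RR M=0$, and \eqref{Mg} gives (a), (c) and $R=MW_g$. Let $S$ be the set of zeros of $\det W_g$ in $I$. Outside $S$ we have $R^{-1}\RR^nb=W_g^{-1}g^{(n)}$, so (b) follows from Theorem~\ref{T2}. The form in (d) is the differential of $W_g^{-1}(\tau)F(\tau,x)$.

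\emph{Sufficiency.} By Theorem~\ref{T2}, there is an analytic system $\dot z=g(t)u$ on $I$ with the invariants $\gamma$. The poles of $\gamma$ lie in $S$, so for $t\notin S$ we may define the invertible matrix
\begin{displaymath}
M=RW_g^{-1}.
\end{displaymath}
The equality in \eqref{Mg} holds for $k<n$ by this definition, and for $k=n$ because $\RR^nb=R\gamma$ and $g^{(n)}=W_g\gamma$. Applying $\RR$ to it for $k<n$, we get $(\RR M)W_g=0$. Thus, outside $S$, we have $\RR M=0$, and \eqref{Mg} holds for all $k$.

Let $t_0\in S$, and let $k_1,\ldots,k_n$ be the indicial roots at $t_0$. By the last assertion of Theorem~\ref{T1}, the matrix $G=(g^{(k_1)},\ldots,g^{(k_n)})$ is invertible at $t_0$. For $t\neq t_0$ close to $t_0$, \eqref{Mg} gives
\begin{displaymath}
M=(\RR^{k_1}b,\ldots,\RR^{k_n}b)\,G^{-1}.
\end{displaymath}
By (a) and (c), these formulas extend $M$ to a matrix of class $C^1(I\times Q)$. The equalities $\RR M=0$ and $b=Mg$ persist by continuity. The first of them says that $\frac{d}{dt}M=a_xM$ along every trajectory of $\dot x=a(t,x)$. So $M$, being invertible for $t\notin S$, is invertible everywhere.

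Therefore $\partial_t+a$ and the columns of $M$ form a frame on $I\times Q$. Its fields commute. Indeed, $\RR M=0$, and outside $S$ the columns of $M$ are combinations of the commuting fields $b,\ldots,\RR^{n-1}b$ with coefficients depending only on $t$; for $t\in S$ we use continuity. The $\R^n$-valued form
\begin{displaymath}
\omega=M^{-1}(dx-a\,dt)
\end{displaymath}
is of class $C^1$ and takes a constant value on each field of the frame. The identity $d\omega(X,Y)=X\omega(Y)-Y\omega(X)-\omega([X,Y])$ now shows that $\omega$ is closed.

Every loop in $I\times Q$ is homotopic to a loop in $\{\tau\}\times Q$, where $\omega=W_g(\tau)R^{-1}(\tau,x)\,dx$. So all integrals of $\omega$ over loops vanish if (d) holds or if $Q$ is simply connected. Hence $\omega=dF$ for some $F\in C^2(I\times Q)$. Then $F_x=M^{-1}$ is invertible, $F_t+F_xa=0$ and $F_xb=g$. This means that $z=F(t,x)$ takes \eqref{af} to $\dot z=g(t)u$. \qed

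\begin{rem}\rm
Condition (c) adds nothing to (a) if $\gamma$ has no poles, if $m\le n$, or if $a,b\in C^\infty$. In each of these cases the statement of \cite[Theorem~4]{SI} holds without change for simply connected $Q$. The next two examples show that in general neither (c) nor (d) can be dropped, even for $a=0$.
\end{rem}

\begin{ex}\rm
This example is modelled on Peano's pair $t^2$, $t|t|$ from the theory of Wronskians (see \cite{BD}). Let
\begin{displaymath}
\dot x=|t|^3u, \quad t\in[-1,1], \ \ x\in\R.
\end{displaymath}
Both $b=|t|^3$ and $\RR b=3t|t|$ are of class $C^1$, and $\gamma=3/t$ is the invariant of $\dot z=t^3u$. So (a), (b) and (d) hold with $S=\{0\}$. However, a linearizing map would make the function $F_x(t,0)|t|^3$ analytic, with $F_x(0,0)\neq0$. This function would have a zero of order three without changing sign, which is impossible. The example contradicts the sufficiency parts of \cite[Theorems~1 and~4]{SI} and of the local version \cite[Theorem~2]{SI2}.

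For any $n\ge2$ one may take $a=0$ and $b=(1,t,\ldots,t^{n-2},t^{n+1}|t|)^\top$. Here $\gamma$ is the same as for $g=(1,t,\ldots,t^{n-2},t^{n+2})^\top$, so $m=n+2$, whereas $\RR^kb\in C^1$ only for $k\le n$.
\end{ex}

\begin{ex}\rm
Let $Q=\R^2\setminus\{0\}$, let $J$ be the rotation by $\pi/2$, and consider
\begin{displaymath}
\dot x=(x+tJx)u.
\end{displaymath}
Then $\RR b=Jx$, $\RR^2b=0$, $[b,\RR b]=0$ and $\det R=|x|^2$. So (a), (b) and (c) hold with $\gamma=0$ and $S=\varnothing$. Since $R^{-1}Jx=(0,1)^\top$, the integral of $R^{-1}(\tau,x)\,dx$ over the unit circle equals $(0,2\pi)^\top$ for every $\tau$. By Theorem~\ref{T3}, the system is locally analytically linearizable in every simply connected subdomain of $Q$, but not in $Q$ itself.
\end{ex}

\end{document}
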